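# The Two-Thirds Law for Personalized Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose their own differential privacy budgets, a curator can simply pick a threshold, drop everyone below it, and protect the rest uniformly. Cyffers and Ziani showed that this loses little in scalar mean estimation, and conjectured similar behavior for other tasks. We determine how much it can lose over all learning problems with bounded loss that admit an uninformative distribution, such as random labels, when budgets are at most 1. If the best personalized learner has excess risk $\alpha$, the best threshold has excess risk $O(L\alpha+(L\alpha^2)^{1/3})$, where $L=\min\{m,1+\ln n\}$ for $n$ users with $m$ distinct budgets. This is tight up to universal constants, so the gain is polynomial already for two budgets. With $k$ privacy levels the optimal exponent is $2k/(2k+1)$. For improper learners under approximate privacy, the exponent of a single threshold drops to exactly $1/2$.

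## 1 Introduction

Differential privacy (DP) limits the influence of each record on the output of an algorithm. The limit is usually one number $\varepsilon$, shared by everyone. Since people value privacy differently, much work instead lets user $i$ choose a budget $\varepsilon_i$, and designs mechanisms that exploit the whole profile of budgets.

Cyffers and Ziani [1] asked whether this pays off against a sensible baseline: choose a threshold $t$, keep the users with $\varepsilon_i\ge t$, and run an ordinary $t$-DP mechanism. For the mean of a bounded scalar, they showed that this baseline is within a factor $O(\min\{m^2,\log^2 n\})$ of the best affine estimator in squared error, and within a factor 4 for two budgets. They conjectured similar conclusions for broader learning tasks. They also identified an obstacle, namely that optimal personalized learners for such tasks were not known.

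We avoid this obstacle by converting an *arbitrary* personalized learner into a threshold learner, with a single black-box call. The resulting bounds involve no dimension, convexity or complexity measure, and we show that they cannot be improved. Read as a logarithmic bound on the ratio of risks, the conjecture is false. A universal power law holds in its place.

**Summary of contributions.** Budgets lie in $(0,1]$, and $\alpha$ is the optimal personalized excess risk. Comparisons on the same population assume an uninformative ("neutral") distribution, defined in Section 3.

- **Realizable problems (Section 4).** Here the conjecture holds in terms of sample size. A threshold with $O(L)$ times as many users matches any personalized learner up to a constant.
- **A single threshold (Section 5).** For agnostic learning, the worst-case risk of the best threshold is $\Theta(\min\{1,\,L\alpha+(L\alpha^2)^{1/3}\})$ whenever $m\ge2$, under pure or approximate DP. This is our main result.
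- **Several levels (Section 6).** With $k$ levels the optimal exponent is $2k/(2k+1)$. Thus $O(\log(1/\alpha))$ levels match full personalization up to logarithms, and no constant number does.
- **Improper learners (Section 7).** A threshold achieves $O(L\alpha+\sqrt\alpha)$, and the square root is necessary under approximate DP.

**Related work.** Heterogeneous budgets were introduced in [2, 3, 4]. Minimax rates are known for bounded scalar means [5] and, up to logarithms, for Gaussian means [6]. Personalized gradient methods appear in [7]. Public data is an extreme form of personalization. It can yield polynomial savings in agnostic classification [8], but no rate improvement in Lipschitz convex optimization under approximate DP [9, 10]. The classifier of [11] uses a small subsample at constant privacy and the remaining data at a much smaller budget, which is the pattern behind our lower bounds. We know of no earlier bound on the gain from personalization that holds across learning problems.

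Several of our tools are standard. Running a learner on an empirical distribution is used in [12, 13, 14]. Privacy amplification by sampling comes from [14, 15], and dilution by uninformative examples is used in [8]. Comparing a simple mechanism with extra participants to an optimal one follows [16]. The main new tool is Lemma 4, which controls overfitting to the *high-budget* users without using their privacy. Its closest ancestor is the argument in [12] that learnability forces the minimal empirical risk to approach the optimal risk.

## 2 Preliminaries for Differentially Private Learning

We fix $\delta\in[0,1]$ throughout and make the usual measurability assumptions. A *profile* is a vector $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ of nonnegative budgets.

**Definition 1 (Heterogeneous DP).** A mechanism $A$ is $\boldsymbol\varepsilon$-DP if, for all datasets $D,D'$ differing only in record $i$ and all events $E$,
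$$\Pr[A(D)\in E]+\delta\le e^{\varepsilon_i}\big(\Pr[A(D')\in E]+\delta\big).$$

For $\delta=0$ this is the pure notion used in [1]. For $\delta>0$ it is approximate DP with $\delta_i=\delta(e^{\varepsilon_i}-1)$, a parametrization that all our reductions preserve exactly. The definition is closed under post-processing and data-independent mixtures. A user with budget 0 has no effect on the output.

**Lemma 1 (Stability).** Let $A$ be $\boldsymbol\varepsilon$-DP, let $D,D'$ differ on users of total budget $\lambda$, and let $f$ take values in $[0,1]$. Then
$$\mathbb Ef(A(D))+\delta\le e^{\lambda}\big(\mathbb Ef(A(D'))+\delta\big),\qquad |\mathbb Ef(A(D))-\mathbb Ef(A(D'))|\le2\lambda .$$

*Proof.* Change one record at a time and integrate over the level sets of $f$. The first inequality bounds the difference by $(1-e^{-\lambda})(1+\delta)\le2\lambda$. ∎

**Lemma 2 (Amplification).**

(a) Let $A$ be $\boldsymbol\varepsilon$-DP with all $\varepsilon_i\le1$. Given $N$ records and $u<1$ with $uN\le1$, fill the inputs of $A$ independently. Each input copies any given record with probability $u$, and is drawn from a fixed distribution with probability $1-uN$. The result is DP with the common budget $3u\sum_i\varepsilon_i$.

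(b) Let $B$ be $(\lambda_1,\dots,\lambda_N)$-DP and let $t_1,\dots,t_N>0$. Take disjoint groups of users, the $j$-th of size $1+\lfloor(e^{\lambda_j}-1)/t_j\rfloor$. Fill input $j$ with a uniformly random record from group $j$. The result is DP with budget $t_j$ for group $j$.

The proof is in Appendix A.

## 3 Model

### 3.1 Learning problem

A problem consists of an example space $\mathcal Z$, a hypothesis set $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. For a distribution $P$, write
$$P(h)=\mathbb E_{z\sim P}\,\ell(h,z),\qquad \operatorname{opt}(P)=\inf_{h\in\mathcal H}P(h).$$
Each user holds an independent draw from $P$. Budgets are known and do not depend on the data. Except in Section 7, learners output an element of $\mathcal H$.

A distribution $P_0$ is *neutral* if $P_0(h)$ does not depend on $h$. Examples are uniformly random labels in classification, the zero feature vector in linear models, and a constant loss function in stochastic optimization.

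### 3.2 Best personalized learner and best threshold

The optimal personalized risk is
$$R(\boldsymbol\varepsilon)=\inf_{A\ \boldsymbol\varepsilon\text{-DP}}\ \sup_P\ \mathbb E_{D\sim P^n}\big[P(A(D))-\operatorname{opt}(P)\big].$$
Let $R_k(\boldsymbol\varepsilon)$ be the infimum of $R(\boldsymbol\varepsilon')$ over profiles $\boldsymbol\varepsilon'\le\boldsymbol\varepsilon$ with at most $k$ distinct nonzero values. Thus $R_1$ is the risk of the best threshold followed by the best uniformly private learner.

From now on $\boldsymbol\varepsilon\in(0,1]^n$ has $m$ distinct values, and
$$L=\min\{m,1+\ln n\},\qquad n_t=|\{i:\varepsilon_i\ge t\}|,\qquad s_\eta=\sum_i\min\{\varepsilon_i,\eta\}.$$
We write $\boldsymbol\varepsilon^{\times K}$ for the profile with $K$ times as many users at each budget.

### 3.3 Bootstrap threshold learner

We use the *smallest* threshold that retains enough total budget.

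**Lemma 3.** Let $\eta\in(0,1]$ and $C\ge2L$. Among the values $\min\{\varepsilon_i,\eta\}$ there is a smallest $t$ with $s_\eta\le Ctn_t$. It satisfies
$$s_\eta\le2\eta n_t,\qquad \sum_{i:\varepsilon_i<t}\varepsilon_i\le\frac{2L\eta n_t}{C}.$$

*Proof.* Put $\bar\varepsilon_i=\min\{\varepsilon_i,\eta\}$. As in [1], we have $\sum_i1/n_{\bar\varepsilon_i}\le L$. Indeed, the $i$-th largest budget contributes at most $1/i$, and each of the $m$ levels contributes at most 1. Hence the users with $C\bar\varepsilon_in_{\bar\varepsilon_i}<s_\eta$ have total clipped budget at most $Ls_\eta/C\le s_\eta/2$.

So $t$ exists, and the users below it have total budget at most $Ls_\eta/C$. This gives $s_\eta\le\eta n_t+s_\eta/2$, and both claims follow. ∎

**Definition 2 (Bootstrap threshold learner).** Let $A$ be $\boldsymbol\varepsilon$-DP and let $K\ge6L$ be an integer. Take $t$ from Lemma 3 with $\eta=1$ and $C=K/3$. From the population $\boldsymbol\varepsilon^{\times K}$, keep the $N=Kn_t$ users with budget at least $t$. Fill each input of $A$ with an independent, uniformly random kept record, and run $A$.

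By Lemmas 2(a) and 3, this learner is DP with the common budget
$$3s_1/(Kn_t)\le\min\{t,\,6/K\}.\tag{1}$$
It is therefore a valid threshold learner.

## 4 A warm-up: realizable problems

Let $R^0$ and $R_1^0$ be the risks restricted to distributions $P$ for which some $h$ has $P(h)=0$.

**Theorem 1.** For every problem and every integer $K\ge6L$,
$$R^0_1(\boldsymbol\varepsilon^{\times K})+\delta\le e^{6/K}\big(R^0(\boldsymbol\varepsilon)+\delta\big).$$

*Proof.* Let $A$ have realizable risk at most $\alpha$, and apply Definition 2. The empirical distribution of the kept records $z_1,\dots,z_N$ is almost surely realizable, and $A$ receives i.i.d. draws from it. So its output satisfies $\frac1N\sum_j\mathbb E\ell(h,z_j)\le\alpha$. Replacing $z_j$ by an independent copy in the input, Lemma 1 and (1) give $\mathbb EP(h)+\delta\le e^{6/K}(\mathbb E\ell(h,z_j)+\delta)$. Average over $j$. ∎

## 5 Limits of a single threshold

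Without realizability, the same argument leaves an additive error of order $1/K$. In fact the error decays quadratically.

**Theorem 2 (Two-thirds law).** For every problem and every integer $K\ge6L$,
$$R_1(\boldsymbol\varepsilon^{\times K})\le3R(\boldsymbol\varepsilon)+\frac{52L}{K^2}.$$
If the problem has a neutral distribution, then on the same population
$$R_1(\boldsymbol\varepsilon)\le84\,L\,R(\boldsymbol\varepsilon)+64\,L^{1/3}R(\boldsymbol\varepsilon)^{2/3}.$$

The proof rests on the following lemma.

**Lemma 4 (Pooling).** Let $A$ be $\boldsymbol\varepsilon$-DP with excess risk at most $\alpha$ on every distribution. Let $I$ be a set of users, let $S=\sum_{i\notin I}\varepsilon_i$, and let $N\ge4|I|$ be a positive integer. Draw $z_1,\dots,z_N$ i.i.d. from $P$, and fill each input of $A$ with an independent, uniformly chosen $z_j$. For every integer $r\ge1$, the output satisfies
$$\mathbb EP(h)-\operatorname{opt}(P)\le(r+1)\alpha+\frac{8S}{N}+\Big(\frac{2|I|}{N}\Big)^r.$$
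No privacy is required for the users in $I$.

*Proof sketch.* Privacy prevents overfitting to pool points seen only by users outside $I$. Suppose some hypothesis gains by overfitting to the remaining points. Plant these points as atoms in a new distribution. Being nearly optimal on every distribution, $A$ must reproduce the gain, although the users in $I$ now see only a small fraction of the atoms. So almost the same gain is available from that fraction alone. Iterating removes the atoms geometrically, at a cost of $\alpha$ per round. Appendix B gives the full proof and deduces Theorem 2. ∎

Lemma 4 also bounds the value of private data in the presence of public data. Take $I$ to be the public users, $\alpha\le1/2$ and $r=\lceil\log_2(1/\alpha)\rceil$. If risk $\alpha$ is achievable with any number of private users of total budget $S$, then risk $O(\alpha\log(1/\alpha))$ is achievable with $4|I|+\lceil S/\alpha\rceil$ public samples.

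**A matching lower bound.** Both terms of the same-population bound are necessary, including their dependence on $L$.

**Theorem 3.** For every $m\ge2$ and $\alpha\in(0,1]$, there are a profile with $m$ levels and $L=m$, and a problem with a smooth convex loss and a neutral distribution, such that
$$R(\boldsymbol\varepsilon)=O(\alpha),\qquad R_1(\boldsymbol\varepsilon)=\Omega\Big(\min\big\{1,\ m\alpha+(m\alpha^2)^{1/3}\big\}\Big).$$
The constants are universal, and in particular independent of $\delta$.

*Proof sketch.* We combine two tasks. One has many parameters and needs a large total budget. The other has a weak signal and needs many users. A small generous group solves the first and a large cautious group solves the second, while any threshold gives up one of the two resources. See Appendix D. ∎

For two budgets, the factor 4 of mean estimation therefore becomes $\Theta(\alpha^{-1/3})$ in the worst case over learning problems.

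## 6 Limits of a small number of privacy levels

A platform may offer a short menu of budgets. The next two theorems determine the exponent that each menu size achieves.

**Theorem 4.** For every problem, every $k\ge1$ and every integer $C\ge4L$,
$$R_k(\boldsymbol\varepsilon^{\times12kC})\le(4k+2)R(\boldsymbol\varepsilon)+10\,(4L/C^2)^k.$$
If the problem has a neutral distribution, then
$$R_k(\boldsymbol\varepsilon)=O\big(k^2L\,R(\boldsymbol\varepsilon)^{2k/(2k+1)}\big).$$

**Theorem 5.** For every $k\ge1$ and arbitrarily small $\alpha>0$, there are a profile with $k+1$ levels, and a problem with a smooth convex loss and a neutral distribution, such that
$$R(\boldsymbol\varepsilon)\le100(k+1)\alpha,\qquad R_k(\boldsymbol\varepsilon)\ge\frac{\alpha^{2k/(2k+1)}}{768k}.$$

The proofs are in Appendices C and D. For $\alpha=R(\boldsymbol\varepsilon)>0$, taking $k=\lceil\ln(e/\alpha)\rceil$ in Theorem 4 gives risk $O(L\alpha\ln^2(e/\alpha))$, however widely the budgets are spread.

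## 7 Limits for improper learners

Lemma 4 uses the fact that the learner competes with every hypothesis it could output. An *improper* learner outputs from $\mathcal H$ but competes only with a subset $\mathcal H_0$. Let $\tilde R$ and $\tilde R_1$ be the risks obtained by replacing $\operatorname{opt}(P)$ with $\inf_{h\in\mathcal H_0}P(h)$. The law then changes.

**Theorem 6.** For every problem with a neutral distribution and every nonempty $\mathcal H_0\subseteq\mathcal H$,
$$\tilde R_1(\boldsymbol\varepsilon)=O\Big(L\tilde R(\boldsymbol\varepsilon)+\sqrt{\tilde R(\boldsymbol\varepsilon)}\Big).$$
If $\delta>0$, then for arbitrarily small $a>0$ there are such a problem and a two-level profile with $\tilde R\le134a^2$ and $\tilde R_1\ge a/768$.

*Proof sketch.* The upper bound uses the bootstrap and Lemma 1. For the lower bound, the comparators are weakly scaled codewords. The generous users memorize the heavy examples, which is an improper step. On the light examples only a few codewords can score well, so the cautious users can select one with little total budget. The generous users alone are too few to decode. See Appendix E. ∎

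## 8 Discussion

Neither assumption behind the same-population bounds can simply be dropped. Appendix F shows that under pure DP, with public users or without a neutral distribution, $R$ can tend to 0 while $R_1$ and $m$ stay constant. The public–private case has the smallest gain in [1], yet it obeys no power law for general problems.

Our bounds are worst-case over problems, and a particular problem may gain far less. For improper learning under pure DP, we only place the optimal exponent in $[1/2,2/3]$. We do not treat concentrated DP, for which we have no analogue of Lemma 2, or budgets that are correlated with the data.

## 9 Conclusion

The value of personalized budgets can be bounded without knowing any optimal personalized learner. Up to logarithms, one threshold turns excess risk $\alpha$ into at most $\alpha^{2/3}$, and $k$ levels turn it into at most $\alpha^{2k/(2k+1)}$. Simple convex problems attain these exponents.

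## References

1. E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503, 2026.
2. A. Ghosh, A. Roth. Selling privacy at auction. EC 2011.
3. Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE 2015.
4. M. Alaggan, S. Gambs, A.-M. Kermarrec. Heterogeneous differential privacy. 2015.
5. S. Chaudhuri, K. Miagkov, T. Courtade. Mean estimation under heterogeneous privacy demands. arXiv:2310.13137.
6. W. Dong, L. Ge. Tight bounds for Gaussian mean estimation under personalized differential privacy. arXiv:2601.15682.
7. F. Boenisch et al. Have it your way: Individualized privacy assignment for DP-SGD. NeurIPS 2023.
8. N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
9. A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. ICML 2024.
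10. E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856.
11. B. Li, W. Wang, P. Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. arXiv:2510.01291.
12. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
13. Y.-X. Wang, J. Lei, S. Fienberg. Learning with differential privacy: Stability, learnability and the sufficiency and necessity of ERM principle. arXiv:1502.06309.
14. M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
15. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
16. J. Bulow, P. Klemperer. Auctions versus negotiations. American Economic Review, 1996.
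17. P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.
18. V. Guruswami, P. Indyk. Expander-based constructions of efficiently decodable codes. FOCS 2001.
19. A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. RANDOM 2013.

## Appendix A. Preliminaries: Proof of Lemma 2

We use $e^x-1\le2x$ for $x\in[0,1]$ here and below.

(a) Let two datasets differ in record 1. Let $V$ be the set of inputs that copy it, and put $\lambda=\sum_{i\in V}\varepsilon_i$. The number $b=\Pr[E\mid V=\emptyset]+\delta$ is the same for both datasets.

Given $V$, redraw the inputs in $V$ conditionally on not copying record 1. This produces the law conditional on $V=\emptyset$. Lemma 1 therefore gives $e^{-\lambda}b\le\Pr[E\mid V]+\delta\le e^\lambda b$ for either dataset. Finally,
$$\mathbb Ee^\lambda=\prod_i\big(1+u(e^{\varepsilon_i}-1)\big)\le e^{2u\sum_i\varepsilon_i},\qquad\mathbb Ee^{-\lambda}\ge e^{-u\sum_i\varepsilon_i},$$
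where the second bound is Jensen's inequality.

(b) Let the changed user $i$ lie in group $j$, of size $g$, and fix the choices in the other groups. Let $b_l$ and $b'_l$ be $\delta$ plus the probability of $E$ when user $l$ is chosen, under the two datasets. Then $b_l=b_l'$ for $l\ne i$, and $b_i\le e^{\lambda_j}\min_lb'_l$. So their averages satisfy
$$\bar b-\bar b'=\frac{b_i-b_i'}g\le\frac{e^{\lambda_j}-1}{g}\min_lb_l'\le t_j\bar b' .$$
Hence $\bar b\le e^{t_j}\bar b'$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 4

Fix $P$ and i.i.d. points $z_1,z_2,\ldots\sim P$. For $u>0$ and a finite index set $V$ with $u|V|\le1$, define the distribution
$$Q_{u,V}=(1-u|V|)P+u\sum_{j\in V}[z_j],$$
where $[z]$ is the point mass at $z$. Its risk function is
$$Q_{u,V}(h)=P(h)+u\sum_{j\in V}\big(\ell(h,z_j)-P(h)\big).\tag2$$
For integers $0\le M\le1/u$, put
$$g_u(M)=\operatorname{opt}(P)-\mathbb E\operatorname{opt}(Q_{u,[M]}).$$
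We have $g_u(M)\ge0$, because $\mathbb EQ_{u,[M]}(h)=P(h)$ for each fixed $h$. We have $g_u(M)\le uM$ by (2).

**Step 1: one run of the learner.** Give the users independent labels $J_i\in\{0,\dots,M\}$, with $\Pr[J_i=j]=u$ for each $j\ge1$. User $i$ receives $z_{J_i}$ if $J_i\ge1$, and a fresh draw from $P$ otherwise. Let $h$ be the output of $A$. Given the $z_j$, the inputs are i.i.d. from $Q_{u,[M]}$, so
$$\mathbb EQ_{u,[M]}(h)\le\operatorname{opt}(P)-g_u(M)+\alpha .$$

Let $T=\{J_i:i\in I\}\setminus\{0\}$. This set is independent of the $z_j$, and satisfies $|T|\le|I|$ and $\mathbb E|T|\le|I|uM$.

Condition on $J$ and take $j\in[M]\setminus T$. Only users outside $I$ hold $z_j$. Replacing it in the input by an independent copy preserves the law of $h$ and makes $h$ independent of $z_j$. Lemma 1 gives
$$\mathbb E[\ell(h,z_j)-P(h)\mid J]\ge-2\sum_{i\notin I:\,J_i=j}\varepsilon_i.$$
Sum over $j\in[M]\setminus T$ and average over $J$. By (2), $\mathbb EQ_{u,[M]}(h)\ge\mathbb EQ_{u,T}(h)-2Su^2M$. Thus
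$$\mathbb EQ_{u,T}(h)\le\operatorname{opt}(P)-g_u(M)+\alpha+2Su^2M.\tag3$$

**Step 2: recursion.** Since $h\in\mathcal H$, the left side of (3) is at least $\mathbb E\operatorname{opt}(Q_{u,T})=\operatorname{opt}(P)-\mathbb Eg_u(|T|)$. Therefore
$$g_u(M)\le\alpha+2Su^2M+\mathbb Eg_u(|T|).\tag4$$
Suppose $\rho=u|I|\le1/2$. We claim that for all integers $r\ge0$ and $M\le1/u$,
$$g_u(M)\le r\alpha+(4Su+\rho^r)\,uM.\tag5$$
For $r=0$ this follows from $g_u(M)\le uM$. If it holds for $r$, then (4) and $\mathbb E|T|\le\rho M$ give
$$g_u(M)\le(r+1)\alpha+(2Su+4Su\rho+\rho^{r+1})\,uM,$$
which implies the claim for $r+1$.

**Step 3: extrapolation.** The experiment in the lemma is Step 1 with $u=1/N$ and $M=N$. By (3) and $g_u\ge0$,
$$\mathbb EQ_{u,T}(h)\le\operatorname{opt}(P)+\alpha+2S/N.$$
Put $\rho'=2|I|/N\le1/2$. Then $2u|T|\le\rho'$, so $Q_{2u,T}$ is a distribution. Applying (5) with $2u$ and $r-1$ gives
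$$\mathbb EQ_{2u,T}(h)\ge\operatorname{opt}(P)-\mathbb Eg_{2u}(|T|)\ge\operatorname{opt}(P)-(r-1)\alpha-4S/N-(\rho')^{r}.$$
By (2), $P(h)=2Q_{u,T}(h)-Q_{2u,T}(h)$. Combining the last two displays proves the lemma. ∎

### B.2 The bound with more users

Take any $\alpha>R(\boldsymbol\varepsilon)$ and a learner $A$ achieving it. Apply Definition 2, and let $I=\{i:\varepsilon_i\ge t\}$. Then $|I|/N=1/K$, and Lemma 3 gives $S/N\le6L/K^2$. Lemma 4 with $r=2$ bounds the excess risk by $3\alpha+48L/K^2+4/K^2$. Let $\alpha\downarrow R(\boldsymbol\varepsilon)$.

### B.3 The bound on the same population

Sort the budgets so that $\varepsilon_1\ge\dots\ge\varepsilon_n$, and let $\boldsymbol\varepsilon^{/K}=(\varepsilon_K,\varepsilon_{2K},\dots,\varepsilon_{\lfloor n/K\rfloor K})$.

**Lemma 5 (Thinning).** If there is a neutral distribution $P_0$, then $R(\boldsymbol\varepsilon^{/K})\le4K\,R(\boldsymbol\varepsilon)$.

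*Proof.* Let $A$ be $\boldsymbol\varepsilon$-DP with risk at most $\alpha$. Mark each input independently with probability $\gamma=1/(2K)$. Fill marked inputs from $P$ and the others from $P_0$. Excess risk under $(1-\gamma)P_0+\gamma P$ equals $\gamma$ times excess risk under $P$. So the expected excess risk under $P$ is at most $2K\alpha$.

Let $X_i$ count the marks among the first $i$ inputs. The averages $X_i/i$ form a nonnegative reverse martingale with mean $\gamma$. By Doob's maximal inequality, with probability at least $1/2$ we have $X_i\le i/K$ for all $i$. Draw the marks conditionally on this event. Excess risk is nonnegative, so its expectation at most doubles.

The $j$-th marked input now has index at least $Kj$, hence budget at most $\varepsilon_{Kj}$. Fill it with the record of the $j$-th user of $\boldsymbol\varepsilon^{/K}$. The resulting learner is $\boldsymbol\varepsilon^{/K}$-DP. ∎

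After reordering and adding users of budget 0, the profile $(\boldsymbol\varepsilon^{/K})^{\times K}$ is entrywise at most $\boldsymbol\varepsilon$. Thinning does not increase $L$. So for every integer $K\ge6L$,
$$R_1(\boldsymbol\varepsilon)\le3R(\boldsymbol\varepsilon^{/K})+52L/K^2\le12K\,R(\boldsymbol\varepsilon)+52L/K^2.$$
If $\boldsymbol\varepsilon^{/K}$ is empty, the first inequality holds because a learner that ignores its data is a threshold learner. Choose $K=\lceil6L+(L/R(\boldsymbol\varepsilon))^{1/3}\rceil$, or let $K\to\infty$ if $R(\boldsymbol\varepsilon)=0$. This proves Theorem 2. ∎

## Appendix C. Proof of Theorem 4

**Levels.** Put $\eta_l=(2L/C^2)^l$. For $l=1,\dots,k$, let $t_l$ be given by Lemma 3 with $\eta=\eta_{l-1}$, and write $\nu_l=n_{t_l}$. Then
$$s_{\eta_{l-1}}\le Ct_l\nu_l,\qquad\sum_{i:\varepsilon_i<t_l}\varepsilon_i\le C\eta_l\nu_l,\qquad s_1\le2\nu_1.\tag6$$
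The levels are nonincreasing. Indeed, if $t_l\le\eta_l$, then $t_l$ is still eligible at stage $l+1$, and otherwise $t_{l+1}\le\eta_l<t_l$. Hence $\nu_1\le\dots\le\nu_k$.

**Pooling.** Let $A$ be $\boldsymbol\varepsilon$-DP with risk at most $\alpha$. Apply Lemma 4 with $I=\{i:\varepsilon_i\ge t_k\}$, $N=C\nu_k$ and $r=2k$. The expected excess risk is at most
$$\beta=(2k+1)\alpha+8\eta_k+(2/C)^{2k}\le(2k+1)\alpha+5(4L/C^2)^k.$$
Let $J_i$ be the pool index chosen for input $i$. Given $J$, the pooled learner is DP with budget $\lambda_j=\sum_{i:J_i=j}\varepsilon_i$ for pool point $j$.

**Counting the users needed.** The *type* of point $j$ is the largest $l\le k$ such that every input copying $j$ has budget at most $\eta_{l-1}$. We supply each point of type $l$ by a group at level $t_l$, as in Lemma 2(b). Level $l$ then needs at most
$$X_l=\sum_{j\text{ of type }l}\Big(1+\frac{e^{\lambda_j}-1}{t_l}\Big)$$
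users.

For $l<k$, each point of type $l$ is copied by an input with budget above $\eta_l$. By (6), there are at most $(1+C)\nu_l$ such inputs. There are at most $N=C\nu_k$ points of type $k$.

For a point of type $l$, $\lambda_j$ equals $\lambda_j^{(l)}=\sum_{i:J_i=j,\ \varepsilon_i\le\eta_{l-1}}\varepsilon_i$. Independence gives $\mathbb E\exp(\lambda_j^{(l)})\le\exp(2s_{\eta_{l-1}}/N)$, and this exponent is at most $4\nu_1/(C\nu_k)\le1$. Therefore
$$\mathbb E\sum_{j=1}^N\big(e^{\lambda_j^{(l)}}-1\big)\le4s_{\eta_{l-1}}\le4Ct_l\nu_l .$$
It follows that $\mathbb EX_l\le6C\nu_l$.

**Assigning users.** Put $K=12kC$. By Markov's inequality, $\sum_lX_l/\nu_l\le K$ with probability at least $1/2$. Draw $J$ conditionally on this event, which leaves the expected excess risk at most $2\beta$.

On this event, $X_1+\dots+X_l\le K\nu_l$ for every $l$. The population $\boldsymbol\varepsilon^{\times K}$ has $K\nu_l$ users with budget at least $t_l$, so disjoint groups can be chosen in the order $l=1,\dots,k$. Their representatives are i.i.d. from $P$. By Lemma 2(b), the learner is DP for the fixed profile that rounds each budget down to $\{t_1,\dots,t_k,0\}$. This proves the first bound.

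With a neutral distribution, Lemma 5 gives, as in B.3,
$$R_k(\boldsymbol\varepsilon)\le48k(4k+2)\,C\,R(\boldsymbol\varepsilon)+10(4L/C^2)^k.$$
Take $C=\lceil4L\,R(\boldsymbol\varepsilon)^{-1/(2k+1)}\rceil$, or let $C\to\infty$ if $R(\boldsymbol\varepsilon)=0$. ∎

## Appendix D. Proofs of Theorems 3 and 5

### D.1 A family of test problems

For an integer $d\ge1$ and $\mu\in(0,1]$, the problem $\Pi(d,\mu)$ has hypotheses $h\in[-1,1]^d$. Its examples are pairs $(c,y)\in[d]\times\{\pm1\}$ and a neutral example $\bot$. The loss is
$$\ell(h,(c,y))=\tfrac13\big(1+\phi(h_c,y)\big),\qquad\phi(x,y)=-yx+\tfrac\mu2x^2,\qquad\ell(h,\bot)=\tfrac13.$$
It is a convex analogue of classification with bounded noise [17].

**Lemma 6.** (a) With $q$ users of budget $\mu$, a pure DP learner for $\Pi(d,\mu)$ has excess risk at most $100d/(q\mu)$.

(b) Every profile $\boldsymbol\varepsilon'$ satisfies $R(\boldsymbol\varepsilon')\ge\frac1{384}\min\{\mu,\,d/s_\mu(\boldsymbol\varepsilon')\}$.

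*Proof.* (a) Add Laplace noise of scale $2/\mu$ to the $2d$ counts, divide by $q$, and clip at 0. The estimates of the probabilities $p_{c,y}$ satisfy $\mathbb E(\hat p_{c,y}-p_{c,y})^2\le p_{c,y}/q+8/(q\mu)^2$. Let $h_c$ minimize $\sum_y\hat p_{c,y}\phi(\cdot,y)$ on $[-1,1]$.

Fix $c$, and put $p=p_{c,1}+p_{c,-1}$ and $\Delta=2\sum_y|\hat p_{c,y}-p_{c,y}|$. The true objective $\sum_yp_{c,y}\phi(\cdot,y)$ is $\mu p$-strongly convex. It differs from the estimated one by a $\Delta$-Lipschitz function. Its excess $e$ at $h_c$, over a minimizer $h_c^*$, thus satisfies
$$\tfrac{\mu p}2|h_c-h_c^*|^2\le e\le\Delta|h_c-h_c^*|.$$
So $e\le\min\{2\Delta,2\Delta^2/(\mu p)\}$, while $\mathbb E\Delta^2\le8p/q+128/(q\mu)^2$. If $p\ge1/(q\mu^2)$, the second bound gives $\mathbb Ee\le272/(q\mu)$. Otherwise the first gives $\mathbb Ee\le24/(q\mu)$. Sum over $c$ and divide by 3.

(b) We use Assouad's method. Write $s=s_\mu(\boldsymbol\varepsilon')$ and $\gamma=\min\{1,d/(8\mu s)\}$. For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ output $\bot$ with probability $1-\gamma$. Otherwise it outputs a uniform $c$ and a label with mean $\mu\sigma_c$. The excess risk of $h$ is $\frac{\gamma\mu}{6d}\sum_c(h_c-\sigma_c)^2$.

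Flipping one sign changes the law of a record by $\gamma\mu/d$ in total variation, with Hellinger affinity at least $1-\gamma\mu^2/d$. At most $s/\mu$ users have budget at least $\mu$. Switching their records to the flipped law changes the output law by at most $\sqrt{2\gamma\mu s/d}\le1/2$. The other users have total budget at most $s$. By coupling and Lemma 1, switching their records changes the output law by at most $2\gamma\mu s/d\le1/4$.

So for uniform $\sigma$, each sign is guessed wrongly with probability at least $1/8$. The risk is at least $\gamma\mu/48$. ∎

The *union* of several such problems has the disjoint union of their example spaces and the product of their hypothesis sets. An example is scored by its own component. The excess risk is the sum of the components' excess risks, where each component treats foreign examples as $\bot$. Upper bounds obtained from disjoint sets of users therefore add. A lower bound for any component applies to the union.

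### D.2 Proof of Theorem 3

Let $G\ge1$ be an integer and $V$ a sufficiently large integer. The top tier has $GV$ users of budget 1. For $j=1,\dots,m-1$, tier $j$ has $2^jGV^2$ users of budget $2^{-j}/(GV)$, hence total budget $V$. For large $V$ we have $L=m$. We use two facts.

- Each lower tier can stand in for $V/(4\mu)$ users of any fixed budget $\mu\le1$. This follows from Lemma 2(b), since at level $t\le\mu$ a group has size at most $3\mu/t$.
- A single level either uses only the top tier, or is at most $1/(2GV)$. In the second case, summing the geometric tier sizes shows that its total budget is at most $2V+1\le3V$.

**The term $m\alpha$.** Take $G=1$ and the problem $\Pi(\lceil\alpha mV\rceil,1)$. The tiers together supply $mV/4$ users of budget 1, so $R=O(\alpha)$. Every single level has total budget at most $3V$, so $R_1=\Omega(\min\{1,m\alpha\})$.

**The term $(m\alpha^2)^{1/3}$.** We may assume $\mu=(m\alpha^2)^{1/3}\le1$, since otherwise $m\alpha\ge1$ and the first instance suffices. Take $G=\lceil\mu/\alpha\rceil\le2\mu/\alpha$ and the union of $\Pi(\lceil\alpha GV\rceil,1)$ and $\Pi(\lceil\alpha mV\rceil,\mu)$. The top tier learns the first component and the lower tiers learn the second, each with risk $O(\alpha)$.

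A level using only the top tier has $s_\mu\le GV\mu$. Since $\alpha m/(G\mu)\ge\mu/2$, its risk on the second component is $\Omega(\mu)$. Any other level has risk $\Omega(\min\{1,\alpha G\})=\Omega(\mu)$ on the first component.

Taking the instance with the larger bound proves the theorem. ∎

### D.3 Proof of Theorem 5

Let $C\ge2$ be an integer and $\alpha=C^{-(2k+1)}$. For $j=0,\dots,k$, take $q_j=C^{3k+1+j}$ users of budget $\mu_j=C^{-2j}$, and put $d_j=C^{k-j}$. The problem is the union of the $\Pi(d_j,\mu_j)$. Since $d_j/(q_j\mu_j)=\alpha$, Lemma 6(a) gives $R\le100(k+1)\alpha$.

Let $\boldsymbol\varepsilon'\le\boldsymbol\varepsilon$ have at most $k$ nonzero values, and set $\mu_{k+1}=0$. One of the $k+1$ intervals $(\mu_{j+1},\mu_j]$ contains none of these values. Fix such a $j$.

A value in the interval of index $l\ne j$ is held by at most $q_0+\dots+q_l\le2q_l$ users. It contributes at most $2q_l\min\{\mu_l,\mu_j\}\le2q_j\mu_j/C$ to $s_{\mu_j}(\boldsymbol\varepsilon')$. By Lemma 6(b),
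$$R(\boldsymbol\varepsilon')\ge\frac1{384}\min\Big\{\mu_j,\frac{C\alpha}{2k}\Big\}\ge\frac{C^{-2k}}{768k}.\qquad∎$$

## Appendix E. Proof of Theorem 6

### E.1 Upper bound

Let $A$ be $\boldsymbol\varepsilon$-DP with improper risk at most $\alpha$. Choose $K\ge6L$ and $t$ as in Definition 2, but keep only the $n_t$ eligible users of the original population. Apply Lemma 2(a) with $u=1/(Kn_t)$ and the neutral distribution $P_0$. The privacy bound (1) still holds.

Let $\hat P$ be the empirical distribution of the kept records. The inputs are i.i.d. from $(1-1/K)P_0+\hat P/K$, so
$$\mathbb E\hat P(h)\le\mathbb E\inf_{h'\in\mathcal H_0}\hat P(h')+K\alpha\le\inf_{h'\in\mathcal H_0}P(h')+K\alpha.$$
Lemma 1 gives $\mathbb EP(h)\le\mathbb E\hat P(h)+12/K$. Take $K=\lceil6L+\alpha^{-1/2}\rceil$ and let $\alpha\downarrow\tilde R(\boldsymbol\varepsilon)$.

### E.2 Lower bound

Let $r\ge20$ be an integer and $a=1/r$. Let $W$ be a multiple of $r^2$ with $(2r/\delta)e^{-a^2W/2}\le a$, and put $q=8W/a$.

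**A code.** We use a random list-recoverable code, as in [18]. Let $X=[q]\times[b]$, and identify a word in $[b]^q$ with its graph in $X$. For large $b\ge r$, there is an indexed family of $b^{3W}$ graphs $G_w$ with two properties.

1. For any $r$ distinct indices, $\sum_l|G_{w_l}|-|\bigcup_lG_{w_l}|\le3Wr$.
2. On any set of at most $2W+1$ coordinates, a uniformly chosen word of the family is within total variation $a/8$ of uniform.

To see this, draw the words independently and uniformly. The left side of property 1 counts symbols that repeat the symbol of an earlier word at the same coordinate. Each repeat has conditional probability at most $r/b$. So property 1 fails with probability at most $b^{3Wr}2^{rq}(r/b)^{3Wr+1}$, which tends to 0 as $b\to\infty$. For each of the at most $2^q$ coordinate sets in property 2, the expected distance is at most $(b^{2W+1}/b^{3W})^{1/2}$, which also tends to 0.

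**The problem.** Examples are elements of $X\cup\{\bot\}$. Hypotheses are functions $f:X\to[0,1]$, and $\bar f$ denotes the average of $f$ over $X$. The loss is $(1-f(x)+\bar f)/2$ at $x\in X$ and $1/2$ at $\bot$. The comparators are the functions $a\mathbf 1_{G_w}$. If $p$ is the mass function of $P$ on $X$, the excess risk is half the shortfall in the reward
$$\operatorname{rew}(f)=\sum_xp(x)\,(f(x)-\bar f).$$

We take the union of this problem with $\Pi(a^2W,1)$, all of whose hypotheses are comparators. There are $2W$ users of budget 1 and $n'\ge2W$ users of budget $\varepsilon'=aW/n'$. We choose $n'$ so large that their empirical mass function satisfies $\mathbb E\|\hat p-p\|_1\le a$ for all $p$.

**Heavy examples.** Half of the budget-1 users learn $\Pi(a^2W,1)$, with risk at most $100a^2$. The other $W$ produce independent bits $f_1(x)$. Each bit equals 1 with probability $3/5$ if $x$ occurs in their data, and $2/5$ otherwise. Replacing a record affects at most two bits and $(3/2)^2<e$, so this is 1-DP.

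Put $\kappa=20a/W$. For $p(x)\ge\kappa$ we have $1-e^{-Wp(x)}\ge10a$. Therefore
$$\mathbb E\operatorname{rew}(f_1/2)\ge\frac1{10}\sum_xp(x)\big(1-e^{-Wp(x)}\big)-\frac W{10|X|}\ge a\sum_x(p(x)-\kappa)_+-a^2.\tag7$$

**Light examples.** Let $v_p(w)=\sum_{x\in G_w}\min\{p(x),\kappa\}$. By property 1, any $r$ indices have total value at most $1+3Wr\kappa=61ar$, for every $p$ of total mass at most 1. Hence fewer than $r$ of the scores $\sigma_w=(v_{\hat p}(w)-61a)_+$ are nonzero. Replacing a record changes each score by at most $1/n'$.

We use a variant of the choosing mechanism of [19]. Give index $w$ the weight $e^{aW\sigma_w/2}-1$. Add an empty graph with score 0 and weight $r/\delta$. Draw $\hat w$ in proportion to these weights.

To check privacy, write $U$ and $U'$ for the weight measures on neighboring datasets, and put $\xi=e^{\varepsilon'/2}$. Fewer than $r$ indices have positive weight, so
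$$U(E)\le\xi U'(E)+(\xi-1)r$$
for every set $E$. Apply this to the set of all code indices and add the weight $r/\delta\ge r$ of the empty graph. It follows that the total weights differ by a factor of at most $\xi$. They are also at least $r/\delta$. Thus $\Pr[E]\le\xi^2\Pr'[E]+(\xi-1)\delta$, and the selection is $\varepsilon'$-DP.

For accuracy, let $\sigma^*\le1$ be the largest score. The total weight is at least $e^{aW\sigma^*/2}$. So the chosen score is below $\sigma^*-a$ with probability at most $(2r/\delta)e^{-a^2W/2}\le a$. Given $\hat p$, its expectation is therefore at least $\sigma^*-2a\ge\max_wv_{\hat p}(w)-63a$. Passing from $\hat p$ to $p$ gives
$$\mathbb E\,p(G_{\hat w})\ge\mathbb E\,v_p(\hat w)\ge\max_wv_p(w)-65a.\tag8$$

Output $f=f_1/2+a\mathbf 1_{G_{\hat w}}$. For every $w$ we have $p(G_w)\le v_p(w)+\sum_x(p(x)-\kappa)_+$ and $ap(G_w)-a^2\le\operatorname{rew}(a\mathbf 1_{G_w})\le ap(G_w)$. By (7) and (8), the expected reward is within $67a^2$ of that of the best comparator. Adding the two components gives $\tilde R\le134a^2$.

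**Every threshold fails.** A level $t\le\varepsilon'$ has total budget at most $2aW$. By Lemma 6(b), its risk on $\Pi(a^2W,1)$ is at least $a/768$.

A higher level sees a dataset $D$ of at most $2W$ records. Choose $w$ uniformly, let $P$ be uniform on $G_w$, and let $z\sim P$ be a fresh point. Its coordinate occurs in $D$ with probability at most $2W/q=a/4$. Apply property 2 to the coordinates of $(D,z)$ and to those of $D$. This shows that $(D,z)$ is within total variation $a/2$ of $(D,z')$, where $z'$ is independent and uniform on $X$.

Every learner therefore has expected reward at most $a/2$. The comparator $a\mathbf 1_{G_w}$ has reward $a(1-1/b)\ge3a/4$, so the excess risk is at least $a/8$. ∎

## Appendix F. The assumptions cannot be dropped

Let $\delta=0$. In the *mode problem*, examples and hypotheses lie in $[M]$ and $\ell(h,z)=\mathbf 1\{h\ne z\}$. Suppose a learner has total budget $B$ and $M\ge2e^B$. Compare each constant dataset with one fixed dataset using Lemma 1. For some $x$, the learner outputs $x$ on $(x,\dots,x)$ with probability at most $1/2$.

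**Public users.** Take the union of $\Pi(q,1)$ and the mode problem with a neutral example added. Use $q$ public users and $q^2$ users of budget 1. The empirical mode of the public data has excess risk $O(q^{-1/2})$ for every $M$. The private users learn $\Pi(q,1)$ with risk $O(1/q)$. So $R\to0$ as $q\to\infty$.

A threshold above 1 has risk at least $1/384$ on $\Pi(q,1)$, by Lemma 6(b). Any other threshold has risk at least $1/2$ on the mode problem once $M\ge2e^{q+q^2}$.

**No neutral distribution.** Add to the original mode problem an abstaining hypothesis with constant loss $1/4$. Use the profile of D.2 with $G=1$ and $m=200$, and let $M=\lceil2e^{3V}\rceil$. Every threshold has total budget at most $3V$, so $R_1\ge1/8$.

A personalized learner can simulate $50V$ users of budget 1. With half of them, it selects an item with probability proportional to $e^{\text{count}/2}$. If some item has mass at least $3/4$, that item is selected except with probability $e^{-\Omega(V)}+Me^{-25V/6}$. If no item does, abstaining is optimal. With the other half, the learner compares the selected item against abstention using a Laplace-noised count. Hence $R=O(V^{-1/2})$, which tends to 0.
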